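# The exact price of local efficiency in estimating a high-dimensional normal mean with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a parameter of fixed dimension and a correct propensity model, the empirical likelihood estimator of Liu, Yuan, Li & Liu (2016) has two guarantees. It is efficient when the working regression model is correct, and its asymptotic covariance matrix never exceeds that of the Horvitz–Thompson estimator. We determine how far any estimator can keep both guarantees as the dimension grows. The parameter is the mean of a $p$-variate response, observed for $m$ of $n$ units chosen completely at random. The response is jointly normal with $p$ covariates of identity covariance, and the working model equates it to the covariate vector plus an intercept and spherical normal noise. Let $p/m\to\kappa$ and $m/n\to\omega_0\in(0,1)$. Among locally efficient estimators, the smallest limiting worst-case factor by which the mean-square error matrix exceeds that of the Horvitz–Thompson estimator is exactly
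$$\omega_0+\frac{1-\omega_0}{\sqrt{1-\kappa}}$$
for $\kappa<1$, and is infinite for $\kappa\ge1$. For $0<\kappa<1$ it is attained by a pretest estimator that remains protected against a wrong propensity model when the working model is correct. When $p\ge m$, an estimator with any finite factor can secure at most a fraction $(m-1)/p$ of the available efficiency gain.

**Keywords:** Double robustness; High-dimensional inference; Local efficiency; Minimax lower bound; Missing data; Spiked covariance model

## 1 Introduction

Studies with many outcomes often measure them on only part of the sample, while a surrogate or prediction of each outcome is available for every unit. Write the data as
$$t_i=(x_i^T,y_i^T,\delta_i)^T,\qquad i=1,\dots,n,\tag{1.1}$$
where $y_i$ is recorded only if $\delta_i=1$. Let $\beta\in\mathbb R^p$ solve the estimating equations $E\{s(x,y,\beta)\}=0$. Under missingness at random, $\beta$ can be estimated by the weighting method of Horvitz & Thompson (HT) (1952), or by the augmented method of Robins, Rotnitzky & Zhao (RRZ) (1994). The RRZ estimator is locally efficient: when its propensity and regression models are both correct, it attains the semiparametric bound $\Sigma_0$ (Chen, Hong & Tarozzi, 2008). With a poor regression model it can be much worse than the HT estimator.

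Estimators that remove this risk were developed by Tan (2006, 2010), Cao, Tsiatis & Davidian (2009), Qin, Zhang & Leung (2009) and Rotnitzky et al. (2012). Liu et al. (2016) gave an efficient and doubly robust (EDR) empirical likelihood estimator for general estimating equations. For fixed $p$ and a correct propensity model, its asymptotic covariance matrix satisfies:

- **(E1)** $\Sigma_{EDR}=\Sigma_0$ if the regression model is correct (their Theorem 3.3);
- **(E2)** $\Sigma_{EDR}\le\Sigma_{HT}$ in the matrix order, whether or not it is correct (their Corollary 4.1).

Guarantees of type (E2) are also sought in semi-supervised and prediction-powered inference; see Xu, Witten & Shojaie (2025) for parameters of fixed dimension.

Remark 3.1 of Liu et al. warns that a long list of constraints can cost efficiency, and their list grows with $p$. Such costs are known for particular estimators. Lavenberg & Welch (1981) gave the exact loss factor of least-squares control variates under normality. Mani et al. (2025) computed the finite-sample loss of a tuned prediction-powered estimator of a scalar mean. Zhang, Brown & Cai (2019) obtained risk expansions and oracle lower bounds for a scalar mean with many covariates. These results leave open whether some other estimator could keep both (E1) and (E2) in high dimension. If (E2) is required only coordinate by coordinate, this is possible for every $p$ in the model studied here (Remark 3.3).

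We show that for the matrix order it is impossible, and we find the exact price in the normal model of Section 2. Suppose that a fraction $\omega_0\in(0,1)$ of the units respond, and that the ratio of $p$ to the number of complete cases tends to $\kappa$. Then (E1) forces (E2) to fail by the factor $\omega_0+(1-\omega_0)(1-\kappa)^{-1/2}$ if $\kappa<1$, and by an unbounded factor otherwise. The lower bound covers all estimators, biased or not, and it carries over to any model containing ours. The matching upper bound uses normality, the known covariate covariance and the spherical working model. The threshold $\kappa=1$ does not need the last two of these.

The proofs use several established ideas. The lower bound combines a Hunt–Stein reduction, a constrained risk inequality in the manner of Brown & Low (1996), and the second-moment calculation for spiked covariance models (Perry et al., 2018). The relevant detection boundary is a two-block version of that in Baik, Ben Arous & Péché (2005) and Onatski, Moreira & Hallin (2013). The upper bound uses cycle statistics of the kind studied by Kong & Valiant (2017) and Banerjee & Ma (2018).

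Section 2 sets out the model. Section 3 gives the lower bound and an estimator attaining it. Section 4 treats parameters whose dimension is at least the number of complete cases, and Section 5 concludes. All proofs are in the Appendix.

## 2 Efficiency guarantees in a normal missing data model

Let $x,y\in\mathbb R^p$ and $s(x,y,\beta)=y-\beta$. The working propensity is constant. The working model for the response is
$$y\mid x\sim N(\alpha+x,\ \psi I),\qquad \alpha\in\mathbb R^p,\ \psi>0.\tag{2.1}$$
We condition on the $\delta_i$ throughout and label the complete cases $1,\dots,m$, where $4\le m<n$. Put $\omega=m/n$, $w=(1-\omega)/\omega$ and $\nu=m-1$.

Let $\mathcal P$ be the class of laws under which the pairs $(x_i,y_i)$ are independent copies of
$$x\sim N(\mu,I),\qquad y=\beta+B(x-\mu)+\varepsilon,\qquad \varepsilon\sim N(0,\Psi),\tag{2.2}$$
with $\varepsilon$ independent of $x$. The vectors $\mu,\beta$, the matrix $B$ and the positive definite matrix $\Psi$ are unknown. The working propensity is correct throughout $\mathcal P$. Model (2.1) is correct on the subclass $\mathcal P_0$ where $B=I$ and $\Psi=\psi I$ for some $\psi>0$.

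For an estimator $T$, write $M(T,P)=nE_P\{(T-\beta)^{\otimes2}\}$, where $a^{\otimes 2}=aa^T$. A bar with subscript $k$ denotes an average over the first $k$ units. The HT and RRZ estimators reduce to
$$\hat\beta_{HT}=\bar y_m,\qquad \hat\beta_{RRZ}=\bar y_m+\bar x_n-\bar x_m .$$
Their matrices $M$, and the semiparametric bound, are
$$\Sigma_{HT}=\omega^{-1}\mathrm{cov}(y),\qquad \Sigma_{RRZ}=\mathrm{cov}(y)+w\,\mathrm{cov}(y-x),\qquad \Sigma_0=\mathrm{cov}(y)+w\Psi.\tag{2.3}$$

We call a sequence $T_n$ *locally efficient* if
$$\limsup_n\ \sup_{P\in\mathcal P_0}\ \sup_{c\ne0}\frac{c^TM(T_n,P)c}{c^T\Sigma_0c}\le1 .$$
This expresses (E1). The departure from (E2) is measured by the *inflation factor*
$$H(T)=\sup_{P\in\mathcal P}\ \sup_{c\neq0}\frac{c^TM(T,P)c}{c^T\Sigma_{HT}c}.$$
The HT estimator has $H=1$ but is not locally efficient. The RRZ estimator is locally efficient but has $H=\infty$.

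**Remark 2.1.** In this model the EDR constraints span all affine functions of $x$. The linear counterpart of the EDR estimator is therefore $\hat\beta_{LS}=\bar y_m+\hat B(\bar x_n-\bar x_m)$, with $\hat B$ fitted by least squares. For $p<m-2$, the classical control-variate calculation gives
$$M(\hat\beta_{LS},P)=\Sigma_0+\frac{wp}{m-p-2}\Psi,\qquad H(\hat\beta_{LS})=1+\frac{(1-\omega)p}{m-p-2}.\tag{2.4}$$
So both guarantees survive when $p=o(m)$.

## 3 The smallest inflation factor of a locally efficient estimator

We begin with a finite-sample lower bound. It assumes near-efficiency only in total mean-square error, and only at one noise level.

**Theorem 3.1.** *Let $0<\rho<1$ satisfy $\nu(1-\rho^2)<p-1$, and put*
$$\psi=\frac1{\rho(1-\rho)},\qquad \chi=\left\{\frac{p}{p-1-\nu(1-\rho^2)}\right\}^{3/2}.$$
*Let $\eta\ge0$. Suppose that $\mathrm{tr}\,M(T,P)\le(1+\eta)\,\mathrm{tr}\,\Sigma_0$ for every $P\in\mathcal P_0$ with this $\psi$. Then*
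$$H(T)\ge1+(1-\omega)\left(\frac1\rho-1\right)\left[1-\left\{\frac{\chi\eta(\omega+\psi)}{1-\omega}\right\}^{1/2}\right]_+^2 .$$

**Remark 3.1.** The bound comes from the laws
$$B_v=I-vv^T,\qquad \Psi_v=\psi\{I-(1-\rho^2)vv^T\},\qquad \|v\|=1.\tag{3.1}$$
The working model is correct on $v^\perp$, while $v^Ty$ is independent of $x$. The direction $v$ is too well hidden to be found, so an efficient estimator augments in that direction too. These laws are not close to singular: the eigenvalues of the covariance matrix of $(x,y)$ lie between positive constants that depend only on $\rho$.

Next we construct an estimator for the case $p/m\to\kappa\in(0,1)$. Fix a $\nu\times m$ matrix $(h_{ji})$ whose rows are orthonormal and orthogonal to $(1,\dots,1)$. Form the contrasts
$$X_j=\sum_{i\le m}h_{ji}x_i,\qquad Y_j=\sum_{i\le m}h_{ji}y_i,\qquad R_j=Y_j-X_j,\qquad j=1,\dots,\nu .$$
The last contrast supplies the scale estimate $\hat\psi=\|R_\nu\|^2/p$. For $j\le n_0:=\nu-1$, let $\zeta_j\in\mathbb R^{2p}$ have blocks $\zeta_j^{(1)}=X_j$ and $\zeta_j^{(2)}=\hat\psi^{-1/2}R_j$.

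For a symmetric $2\times2$ matrix $Q$ of unit Frobenius norm and an even integer $k\ge4$, define
$$A_j=\sum_{a,b=1}^2Q_{ab}\{\zeta_j^{(a)}\zeta_j^{(b)T}-1(a=b)I\},\qquad U_k(Q)=\frac1{(n_0)_k}\sum\mathrm{tr}(A_{j_1}\cdots A_{j_k}).\tag{3.2}$$
The last sum runs over the $(n_0)_k$ ordered $k$-tuples of distinct indices. Using the kernel of Cai & Ma (2013), also put
$$V=\frac1{\lfloor n_0/2\rfloor}\sum_{j\le n_0/2}\mathrm{tr}\{(\zeta_{2j-1}^{\otimes2}-I)(\zeta_{2j}^{\otimes2}-I)\}.$$
Given $t>0$ and a finite set $\mathcal Q$ of such matrices $Q$, let $F$ be the event that
$$\text{(i) }\ n_0^{-1}\sum_{j\le n_0}\zeta_j^{\otimes2}\le10I,\qquad \text{(ii) }\ V\le p^{3/4},\qquad \text{(iii) }\ \max_{Q\in\mathcal Q}U_k(Q)\le t^k .$$
Condition (iii) is the sharp test. Conditions (i) and (ii) exclude gross departures from (2.1).

Let $\pi_n(X)$ be the probability of $F^c$ when $X=(X_1,\dots,X_\nu)^T$ is held fixed and the $R_j$ are independent $N(0,\psi I)$. It does not depend on $\psi$. Let $a_n$ be its mean when the $X_j$ are independent $N(0,I)$. With $\tau=100(1-\kappa)^{-2}$, set
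$$G_0=\Big\{\sum_{j\le\nu}R_j^{\otimes2}\le\tau\sum_{j\le\nu}Y_j^{\otimes2}\Big\},\qquad G=G_0\cap\big[F\cup\{\pi_n(X)>a_n^{1/2}\}\big].$$
The pretest estimator is
$$\hat\beta_{PT}=1_G\,\hat\beta_{RRZ}+(1-1_G)\,\hat\beta_{HT}.\tag{3.3}$$

**Theorem 3.2.** *Let $p/m\to\kappa\in(0,1)$ and $\omega\to\omega_0\in(0,1)$. There are deterministic tuning sequences $(t_n,k_n,\mathcal Q_n)$ for which the following hold.*

*(a) Suppose that, given the covariates and missingness indicators, the observed responses are independent and follow (2.1). Then the conditional probability of $G$ tends to one, uniformly in $x_1,\dots,x_n$, $\alpha$ and $\psi$.*

*(b) $\hat\beta_{PT}$ is locally efficient, and $\limsup_nH(\hat\beta_{PT})\le\omega_0+(1-\omega_0)(1-\kappa)^{-1/2}$.*

Part (a) places no condition on the covariate law or on how missingness depends on $x$. When (2.1) is correct, $\hat\beta_{PT}$ therefore inherits the protection of the RRZ estimator against a wrong propensity model. Together, the two theorems give the main result.

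**Corollary 3.1.** *In model (2.2), let $p/m\to\kappa\in[0,\infty]$ and $\omega\to\omega_0\in(0,1)$. Every locally efficient sequence satisfies $\liminf_nH(T_n)\ge H^*$, where*
$$H^*=\begin{cases}\omega_0+\dfrac{1-\omega_0}{\sqrt{1-\kappa}},&\kappa<1,\\[2mm] \infty,&\kappa\ge1.\end{cases}$$
*Some locally efficient sequence satisfies $H(T_n)\to H^*$.*

**Remark 3.2.** For $0<\kappa<1$, formula (2.4) shows that $\hat\beta_{LS}$ is not locally efficient, and that its inflation factor tends to $\omega_0+(1-\omega_0)(1-\kappa)^{-1}$. The optimal estimator improves on both counts. It restores local efficiency, and it replaces the classical loss factor $(1-\kappa)^{-1}$ by its square root. For $\omega_0=1/2$ and $\kappa=3/4$, the inflation factor falls from $2.5$ to $1.5$.

**Remark 3.3.** Suppose that each coordinate of $y$ is regressed only on the matching coordinate of $x$. By (2.4) with $p=1$, each diagonal entry of $M$ is then at most $1+1/(m-3)$ times that of $\Sigma_{HT}$, throughout $\mathcal P$. On $\mathcal P_0$ we have $M=\Sigma_0+w\psi I/(m-3)$. Thus (E1) and the coordinatewise version of (E2) hold asymptotically for every $p$. The price in Corollary 3.1 is paid for protecting all linear combinations at once.

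The threshold is unchanged when the covariance matrices are unrestricted.

**Theorem 3.3.** *Enlarge $\mathcal P$ by allowing $x$ any positive definite covariance matrix, and enlarge $\mathcal P_0$ to all members with $B=I$. Under the limits of Corollary 3.1, a locally efficient sequence with $\limsup_nH(T_n)<\infty$ exists if and only if $\kappa<1$.*

## 4 Estimation of $\beta$ when $p\ge m$

Beyond the threshold, one might give up a little efficiency in exchange for a finite inflation factor. We return to model (2.2) and bound the efficiency that can be retained.

**Theorem 4.1.** *Let $p\ge m$ and $H(T)<\infty$. For $B=I$ and every $\Psi=\psi I$,*
$$\sup_{\mu,\beta}\mathrm{tr}\,M(T,P)\ \ge\ \mathrm{tr}\,\Sigma_{HT}-\frac{m-1}{p}\,\mathrm{tr}(\Sigma_{HT}-\Sigma_0).$$

The bound does not depend on the size of $H(T)$. Unlike Theorem 3.1, it uses laws with nearly singular $\Psi$. When $p/m\to\infty$, an estimator with a finite inflation factor secures a vanishing share of the gain, even where the working model is exactly correct.

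**Remark 4.1.** The fraction $(m-1)/p$ cannot be lowered uniformly in $\psi$ when $p>m$. With the minimum-norm least-squares slope in $\hat\beta_{LS}$,
$$M=\Sigma_0+w\left(1-\frac\nu p\right)BB^T+\frac{w\nu}{p-m}\Psi.\tag{4.1}$$
This estimator has $H=1+(1-\omega)\nu/(p-m)$. Its share of the gain tends to $\nu/p$ as $\psi\to0$.

## 5 Conclusion

In the normal model considered here, the two guarantees of Liu et al. (2016) can be extended to $p=o(m)$, and to no positive limiting ratio $p/m$. For $0<\kappa<1$, local efficiency costs exactly the factor $\omega_0+(1-\omega_0)(1-\kappa)^{-1/2}$ relative to the HT estimator. Protection against a wrong propensity model, in the sense of Theorem 3.2(a), adds nothing to this cost. For $\kappa\ge1$, no bounded factor is possible.

The pretest estimator serves to prove sharpness. Its tuning sequences come from a diagonal argument, and we make no claim about its finite-sample performance. In the larger model of Theorem 3.3 we have found the threshold but not the exact constant.

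## Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Apart from standard normal and Wishart moments, we use one cited result (Davidson & Szarek, 2001, Theorem II.13). If $Z$ is an $a\times b$ matrix of independent standard normal variables and $s>0$, then
$$P(\|Z\|>\sqrt a+\sqrt b+s)\le e^{-s^2/2}.\tag{A.1}$$

Let $\mathcal A$ collect the vectors $x_i-\bar x_n$ for $i\le n$ and $y_i-\bar y_m$ for $i\le m$. Under (2.2), $\mathcal A$ is equivalent to three independent parts:

- the vector $X_0=(n/w)^{1/2}(\bar x_n-\bar x_m)\sim N(0,I)$;
- the independent pairs $(X_j,Y_j)$, $1\le j\le\nu$, with $X_j\sim N(0,I)$ and $Y_j\mid X_j\sim N(BX_j,\Psi)$;
- the contrasts among the covariates of the incomplete cases.

Only the second part has a law that depends on the parameters. All laws of $\mathcal A$ under $\mathcal P$ are mutually absolutely continuous.

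**Lemma A.1.** *For an estimator $\tilde T=\bar y_m+(w/n)^{1/2}\Delta(\mathcal A)$,*
$$M(\tilde T,P)=\Sigma_0+wE\{(\Delta-BX_0)^{\otimes2}\}.\tag{A.2}$$
*If $H(T)<\infty$, there is an estimator $\tilde T$ of this form such that, for every $(B,\Psi)$ and every nonnegative quadratic form $q$,*
$$E\,q(\tilde T-\beta)\le\sup_{\mu,\beta}E\,q(T-\beta).$$

**Proof of Lemma A.1.** We have
$$\bar y_m-\beta=\{B(\bar x_n-\mu)+\bar\varepsilon_m\}-(w/n)^{1/2}BX_0 .$$
The term in braces is centred, is independent of $\mathcal A$, and has covariance $\Sigma_0/n$. This proves (A.2).

Put $Z=(\bar x_n,\bar y_m)$ and $N=(N_x,N_y)=Z-(\mu,\beta)$. The law of $(N,\mathcal A)$ is free of $(\mu,\beta)$. Write $T=\bar y_m+f(Z,\mathcal A)$. For a positive integer $L$, let $f_L(\mathcal A)$ be the average of $f(z,\mathcal A)$ over $z\in C_L=[-L,L]^{2p}$. For any $K>0$, Jensen's inequality and the substitution $z=\ell+N$ give
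$$\begin{aligned}E\{1(\|N\|_\infty\le K)\,q(N_y+f_L)\}&\le\frac1{|C_L|}\int_{C_{L+K}}E\,q\{N_y+f(\ell+N,\mathcal A)\}\,d\ell\\&\le(1+K/L)^{2p}\sup_{\mu,\beta}E\,q(T-\beta).\end{aligned}$$

First take $q=\|\cdot\|^2$, $K=1$ and one fixed $(B,\Psi)$. The $f_L$ are then well defined almost everywhere and bounded in $L^2(\lambda)$, where $d\lambda=P(\|N\|_\infty\le1\mid\mathcal A)\,dP$. The measure $\lambda$ is equivalent to every law of $\mathcal A$.

By weak compactness and Mazur's lemma, there are convex combinations of $\{f_L:L\ge j\}$ that converge almost everywhere to some $f_\infty$, along a subsequence of $j$. By convexity, these combinations obey the displayed bound with $L$ replaced by $j$, for every $q$, $K$ and $(B,\Psi)$. Apply Fatou's lemma, let $K\to\infty$, and take $\tilde T=\bar y_m+f_\infty$. ∎

Formulas (2.4) and (4.1) follow from (A.2) with $\Delta=\hat BX_0$. The first uses $E\,\mathrm{tr}(X^TX)^{-1}=p/(\nu-p-1)$. The second uses $E\,\mathrm{tr}(XX^T)^{-1}=\nu/(p-\nu-1)$, and the fact that the projection onto the row space of $X$ has mean $(\nu/p)I$.

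**Proof of Theorem 3.1.** We may assume $H(T)<\infty$ and replace $T$ by the estimator of Lemma A.1. Let $E_0$ refer to $(B,\Psi)=(I,\psi I)$, and let $E_v$ refer to (3.1). Integrals over $v$ are taken with respect to the uniform distribution on the unit sphere.

Under $E_0$ we have $\mathrm{tr}\,\Sigma_0=p(1+\psi/\omega)$. The hypothesis and (A.2) give
$$E_0\|\Delta-X_0\|^2\le p\eta(\omega+\psi)/(1-\omega).\tag{A.3}$$
Under (3.1), $v^TB_v=0$ and $v^T\Sigma_{HT}v=v^T\Sigma_0v=\rho/\{\omega(1-\rho)\}$. Hence
$$H(T)\ge1+(1-\omega)(\rho^{-1}-1)D,\qquad D=\int E_v(v^T\Delta)^2\,dv .\tag{A.4}$$

Let $L_v$ be the likelihood ratio of $\mathcal A$ under $E_v$ against $E_0$, and put $J=\int L_v\,vv^T\,dv$. Under $E_0$, the matrix $J$ is independent of $X_0$. Since $E_v(v^TX_0)^2=1$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}1&=\int E_v\{(v^TX_0)(v^T\Delta)\}\,dv+E_0\{(X_0-\Delta)^TJX_0\}\\&\le D^{1/2}+\{E_0\|\Delta-X_0\|^2\ E_0\,\mathrm{tr}\,J^2\}^{1/2}.\end{aligned}\tag{A.5}$$

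It remains to bound $E_0\,\mathrm{tr}\,J^2$. The vector $(X_j,\psi^{-1/2}R_j)$ has covariance $I$ under $E_0$. Under $E_v$ it has covariance $I+K\otimes vv^T$, where
$$K=\begin{pmatrix}0&-\psi^{-1/2}\\-\psi^{-1/2}&\rho-1\end{pmatrix},\qquad \|K\|_F^2=2\rho(1-\rho)+(1-\rho)^2=1-\rho^2 .$$
For symmetric $K_1,K_2$ of norm less than one, consider the likelihood ratios of $N(0,I+K_1)$ and $N(0,I+K_2)$ against $N(0,I)$. Gaussian integration shows that their product has mean $\det(I-K_1K_2)^{-1/2}$.

Let $\theta_1,\theta_2$ be the eigenvalues of $K$, and put $z=(v^Tv')^2$. Bernoulli's inequality gives $1-\theta_i^2z\ge(1-z)^{\theta_i^2}$, so
$$E_0(L_vL_{v'})=\prod_{i=1}^2(1-\theta_i^2z)^{-\nu/2}\le(1-z)^{-\nu(1-\rho^2)/2}.$$
Put $a=(p-1)/2$ and $b=a-\nu(1-\rho^2)/2>0$. For independent uniform $v$ and $v'$, the variable $z$ is $\mathrm{Beta}(1/2,a)$. Therefore
$$E_0\,\mathrm{tr}\,J^2\le E\{z(1-z)^{b-a}\}=\frac{\Gamma(a+1/2)\,\Gamma(b)}{2\,\Gamma(a)\,\Gamma(b+3/2)}\le\frac{a^{1/2}}{2b^{3/2}}\le\frac\chi p .$$
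Here we used $\Gamma(s+1/2)\le s^{1/2}\Gamma(s)$, a consequence of log-convexity, at $s=a$ and $s=b+1/2$. Insert this bound and (A.3) into (A.5), and apply (A.4). ∎

**Lemma A.2.** *Let $\zeta_1,\dots,\zeta_{n_0}$ be independent $N(0,\Omega)$ vectors in $\mathbb R^{2p}$, where $p/n_0\to\kappa\in(0,\infty)$. Write $\Omega=I+\Theta$, with $p\times p$ blocks $\Omega_{ab}$ and $\Theta_{ab}$, and put $\Lambda=\sum_{a,b}Q_{ab}\Theta_{ab}$. Then $EU_k(Q)=\mathrm{tr}\,\Lambda^k$. For fixed $k\ge4$,*
$$\mathrm{var}\,U_k(Q)=2k\kappa^k+o(1),$$
*uniformly over $\|\Omega\|\le20$ and $\|\Theta\|_F^2\le2p^{3/4}$.*

**Proof of Lemma A.2.** The formula for the mean follows from independence and $EA_j=\Lambda$. An orthogonal recombination of the two blocks preserves the hypotheses. We may therefore take $Q=\mathrm{diag}(q_1,q_2)$, with $q_1^2+q_2^2=1$.

Write $A_j=\Lambda+W_j$ and expand the product in (3.2). Then $U_k(Q)-\mathrm{tr}\,\Lambda^k=\sum_SU_S$, where $S$ runs over the nonempty sets of positions holding a factor $W$. If $|S|=\ell$, then $U_S$ is the average over distinct indices of
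$$\phi(j_1,\dots,j_\ell)=\mathrm{tr}(W_{j_1}\Lambda^{d_1}\cdots W_{j_\ell}\Lambda^{d_\ell}),\qquad d_i\ge0,\quad \sum_id_i=k-\ell .$$
The $W_j$ are independent and centred, so
$$EU_S^2=\frac1{(n_0)_\ell}\sum_\sigma E\{\phi(1,\dots,\ell)\,\phi(\sigma_1,\dots,\sigma_\ell)\},\tag{A.6}$$
where $\sigma$ runs over the permutations of $1,\dots,\ell$. Each $W_j$ occurs once in each trace. Wick's formula gives
$$E\{(W_j)_{rs}(W_j)_{r's'}\}=\sum_{a,b}q_aq_b\{(\Omega_{ab})_{rr'}(\Omega_{ab})_{ss'}+(\Omega_{ab})_{rs'}(\Omega_{ab})_{sr'}\}.$$
Thus (A.6) has a bounded number of terms. Each is specified by $\sigma$ and, for each $j$, a pair $(a_j,b_j)$ and one of two matchings.

Call each place occupied by a power $\Lambda^{d_i}$, including $\Lambda^0=I$, a *gap*. A gap has two ends, namely the adjacent matrix indices. The matchings join each end in the first trace to one end in the second, through a block of $\Omega$. The $2\ell$ gaps thereby form closed loops that alternate between the two traces. There are at most $\ell$ loops. Summing over matrix indices gives one trace for each loop.

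Each loop trace involves boundedly many factors of bounded operator norm, so it is $O(p)$. Moreover, $\Omega_{ab}=1(a=b)I+\Theta_{ab}$, and
$$|\mathrm{tr}(C\Theta_{ab})|\le\|C\|\,p^{1/2}\|\Theta\|_F=o(p)$$
whenever $\|C\|$ is bounded. A loop therefore contributes $o(p)$ if it contains an off-diagonal block or a positive power of $\Lambda$. Otherwise it contributes $p+o(p)$. It follows that $EU_S^2=o(1)$ when $\ell<k$.

For $\ell=k$, the only terms that survive have $k$ loops and $a_j=b_j$ for every $j$. With $k$ loops, each gap is joined at both ends to a single gap of the other trace. Indices adjacent in the first cycle must then be adjacent in the second. So $\sigma$ is one of the $2k$ symmetries of the cycle, and each symmetry determines the matchings. These terms total
$$2k(q_1^2+q_2^2)^kp^k/(n_0)_k+o(1)=2k\kappa^k+o(1).$$
The triangle inequality in $L^2$ completes the proof. ∎

For a law $P$, define
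$$h(P)=\max_{\|c\|=1}\frac{\mathrm{var}\{c^T(y-x)\}}{\mathrm{var}(c^Ty)} .$$

**Lemma A.3.** *Let $p/m\to\kappa\in(0,1)$. There are tuning sequences and numbers $h_n\downarrow(1-\kappa)^{-1/2}$ such that $a_n\to0$ and $\sup\{P(F):P\in\mathcal P,\ h(P)>h_n\}\to0$.*

**Proof of Lemma A.3.** Fix $\sqrt\kappa<t<t'<\theta<1$ and an even $k\ge4$. Choose a finite set $\mathcal Q$ such that $\max_{Q\in\mathcal Q}\mathrm{tr}(QK)\ge(t'/\theta)\|K\|_F$ for every symmetric $2\times2$ matrix $K$.

We condition on $\hat\psi$. The $\zeta_j$ are then independent $N(0,\Omega)$, with $\Omega=I+\Theta$ and $\Theta_{11}=0$. Each summand of $V$ has the form
$$(\zeta^T\zeta')^2-\|\zeta\|^2-\|\zeta'\|^2+2p .$$
Its mean is $\|\Theta\|_F^2$. If $\|\Omega\|\le20$, its second moment is $O(p^2)$, and so $\mathrm{var}\,V=O(p)$.

*The correct model.* On $\mathcal P_0$ we have $\Theta=\mathrm{diag}\{0,(\psi/\hat\psi-1)I\}$, and $|\psi/\hat\psi-1|\le p^{-1/3}$ with probability tending to one. On that event, $\|\Theta\|_F^2\le p^{1/3}$ and $\mathrm{tr}\,\Lambda^k\le p^{1-k/3}\to0$. Condition (i) holds with probability tending to one by (A.1), because $(1+\sqrt{2\kappa})^2<6$. The same is true of (ii) by Chebyshev's inequality. Lemma A.2 then gives
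$$\limsup_na_n\le2k|\mathcal Q|(\kappa/t^2)^k.\tag{A.7}$$

*Laws with $h(P)>(1-\theta^2)^{-1/2}$.* Let $c$ attain $h(P)$, and write
$$K_c=(c^T\Theta_{ab}c)_{a,b}=\begin{pmatrix}0&r\\r&g-1\end{pmatrix},\qquad g>0 .$$
We claim that $\|K_c\|_F>\theta$, whatever the value of $\hat\psi$. If not, the squared correlation of $c^Tx$ and $c^T(y-x)$ satisfies
$$\frac{r^2}g\le\frac{\theta^2-(g-1)^2}{2g}=1-\frac12\left(g+\frac{1-\theta^2}g\right)\le1-\sqrt{1-\theta^2}.$$
Now $c^Ty=c^T(y-x)+c^Tx$, so its variance is at least the residual variance of $c^T(y-x)$ after regression on $c^Tx$. This gives $h(P)\le(1-r^2/g)^{-1}\le(1-\theta^2)^{-1/2}$, a contradiction.

Consequently, some $Q\in\mathcal Q$ has $c^T\Lambda c=\mathrm{tr}(QK_c)\ge t'$. Since $\Lambda$ is symmetric and $k$ is even, $\mathrm{tr}\,\Lambda^k\ge t'^k$. There are three cases.

- If $\|\Omega\|>20$, projection on a leading eigenvector shows that (i) has probability at most $P(\chi^2_{n_0}\le n_0/2)\to0$.
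- If $\|\Omega\|\le20$ and $\|\Theta\|_F^2>2p^{3/4}$, then (ii) has probability $O(p^{-1/2})$.
- Otherwise, Lemma A.2 and Chebyshev's inequality apply to (iii).

These bounds are uniform in $P$ and $\hat\psi$. Hence
$$\limsup_n\ \sup_{h(P)>(1-\theta^2)^{-1/2}}P(F)\le\frac{2k\kappa^k}{(t'^k-t^k)^2}.\tag{A.8}$$

The right sides of (A.7) and (A.8) tend to zero as $k\to\infty$. Take $\theta_i\downarrow\sqrt\kappa$, and for each $i$ choose tuning constants that make both right sides smaller than $1/i$. There is an increasing sequence $n_i$ such that both error probabilities of the $i$th test are at most $2/i$ for $n\ge n_i$. Use the $i$th test, with $h_n=(1-\theta_i^2)^{-1/2}$, for $n_i\le n<n_{i+1}$. ∎

**Lemma A.4.** *Let $m\to\infty$ and $p/m\to\kappa<1$.*

*(a) If $X$ is fixed and the $R_j$ are independent $N(0,\Psi)$, then $P(G_0)\to1$ uniformly in $X$ and $\Psi$.*

*(b) In the model of Theorem 3.3, $\sup_{h(P)>2\tau}h(P)P(G_0)\to0$.*

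**Proof of Lemma A.4.** (a) We adapt an argument of Sankar, Spielman & Teng (2006). Let $R$ and $Y=X+R$ have rows $R_j^T$ and $Y_j^T$. After multiplying on the right by $\Psi^{-1/2}$, we may take $\Psi=I$. Put $W=(Y^TY)^{-1}$, $d=\nu-p+1$ and $r=\lfloor d/4\rfloor$.

For a unit vector $u$, the number $1/(u^TWu)$ is the squared distance from $Yu$ to the subspace $Y(u^\perp)$, which is independent of $Yu$. It is therefore conditionally noncentral $\chi^2_d$. Hence
$$E(u^TWu)^r\le E(\chi^2_d)^{-r}\le(2/d)^r .$$
Let $g\sim N(0,I_p)$ be independent of $W$. Projection of $g$ on a leading eigenvector of $W$ gives
$$E\|W\|^r\,Eg_1^{2r}\le E(g^TWg)^r\le(2/d)^rE\|g\|^{2r}\le(2\nu/d)^r .$$
Since $Eg_1^{2r}\ge r!\ge(r/e)^r$,
$$\nu(E\|W\|^r)^{1/r}\le\frac{2e\nu^2}{rd}\to\frac{8e}{(1-\kappa)^2}.$$
As $8e<25$ and $r\to\infty$, Markov's inequality shows that $\nu\|W\|\le25(1-\kappa)^{-2}$ with probability tending to one. By (A.1), also $\|R\|^2\le4\nu$ with probability tending to one. On these two events, $R^TR\le4\nu\|W\|\,Y^TY\le\tau Y^TY$.

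(b) Evaluate the inequality defining $G_0$ in a direction attaining $h=h(P)$. It reads $hC_1\le\tau C_2$, where $C_1$ and $C_2$ are possibly dependent $\chi^2_\nu$ variables. For $h>2\tau$, Hölder's inequality gives
$$hP(G_0)\le\tau E\{(C_2/C_1)1(C_2>2C_1)\}\le\tau(EC_2^4\,EC_1^{-4})^{1/4}P(C_2>2C_1)^{1/2}.$$
The moment factor is bounded. The last probability is at most $P(C_2>4\nu/3)+P(C_1<2\nu/3)$, which tends to zero. ∎

**Proof of Theorem 3.2.** Use the tuning sequences of Lemma A.3.

(a) Conditionally, the $R_j$ are independent $N(0,\psi I)$. The event $F\cup\{\pi_n(X)>a_n^{1/2}\}$ fails with conditional probability $\pi_n(X)1\{\pi_n(X)\le a_n^{1/2}\}$, which is at most $a_n^{1/2}$. Lemma A.4(a) handles $G_0$.

(b) Under $\mathcal P$, the event $G$ is independent of $(\bar x_n,\bar x_m,\bar y_m)$. Therefore
$$M(\hat\beta_{PT},P)=P(G)\Sigma_{RRZ}+P(G^c)\Sigma_{HT}.\tag{A.9}$$
On $\mathcal P_0$ we have $\Sigma_{RRZ}=\Sigma_0$ and $\Sigma_{HT}\le\Sigma_0/\omega$. Thus $M\le\{1+wP(G^c)\}\Sigma_0$, and part (a) gives local efficiency.

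For general $P$, (2.3) and (A.9) give
$$\sup_{c\ne0}\frac{c^TMc}{c^T\Sigma_{HT}c}=1+(1-\omega)P(G)\{h(P)-1\}.\tag{A.10}$$
We bound this in three ranges.

- If $h(P)\le h_n$, it is at most $\omega+(1-\omega)h_n$.
- If $h_n<h(P)\le2\tau$, Markov's inequality gives $P(G)\le P(F)+a_n^{1/2}$, because $X$ has the same law throughout $\mathcal P$. By Lemma A.3, (A.10) is $1+o(1)$ uniformly.
- If $h(P)>2\tau$, then (A.10) is $1+o(1)$ uniformly by Lemma A.4(b).

Since $h_n\to(1-\kappa)^{-1/2}$, the result follows. ∎

**Proof of Corollary 3.1.** Let $\kappa>0$, and fix $\rho\in(0,1)$ with $1-\rho^2<\kappa$. In Theorem 3.1, $\chi$ stays bounded, and local efficiency allows $\eta\to0$. Hence $\liminf_nH(T_n)\ge\omega_0+(1-\omega_0)/\rho$. Let $\rho$ decrease to $\{(1-\kappa)_+\}^{1/2}$. For $\kappa=0$, Lemma A.1 with $B=0$ shows that $H\ge1$.

The bound is attained by $\hat\beta_{LS}$ when $\kappa=0$, by $\hat\beta_{PT}$ when $0<\kappa<1$, and by $\hat\beta_{RRZ}$ when $\kappa\ge1$. ∎

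**Proof of Theorem 3.3.** Necessity follows from Corollary 3.1, since both classes have been enlarged. For $\kappa<1$, use (3.3) with $G_0$ in place of $G$. Formulas (2.3), (A.9) and (A.10) hold for any covariance matrix of $x$. Lemma A.4(a) gives local efficiency, and Lemma A.4(b) gives $\limsup_nH\le2\tau$. ∎

**Proof of Theorem 4.1.** Replace $T$ by the estimator of Lemma A.1. Let $\Pi$ be the projection onto the span of $Y_1,\dots,Y_\nu$, which almost surely has dimension $\nu<p$. We first show that $\Delta=\Pi\Delta$ almost surely.

Take $B=0$ and $\Psi=I-(1-\sigma^2)vv^T$, with $\|v\|=1$ and $0<\sigma<1$. By (A.2), $E(v^T\Delta)^2\le C\sigma^2$, where $C=H(T)/(1-\omega)$. Let $E_*$ refer to $(B,\Psi)=(0,I)$. The likelihood ratio against this law is
$$\sigma^{-\nu}\exp\{-(\sigma^{-2}-1)\|Yv\|^2/2\}\ge e^{-1/2}\sigma^{-\nu}1(\|\Pi v\|\le\sigma/\|Y\|).$$
Averaging over uniform $v$ gives
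$$E_*\left\{\sigma^{-\nu}\int(v^T\Delta)^2\,1(\|\Pi v\|\le\sigma/\|Y\|)\,dv\right\}\le e^{1/2}C\sigma^2 .\tag{A.11}$$

Fix the data. Given $\Pi v$, the vector $(I-\Pi)v$ is uniform on a sphere in the orthogonal complement. The conditional mean of $(v^T\Delta)^2$ is thus at least
$$(1-\|\Pi v\|^2)\,\|(I-\Pi)\Delta\|^2/(p-\nu).$$
Also, $\|\Pi v\|^2$ is $\mathrm{Beta}\{\nu/2,(p-\nu)/2\}$. So $s^{-\nu}P(\|\Pi v\|\le s)$ has a positive limit as $s\to0$. Letting $\sigma\to0$ in (A.11) and using Fatou's lemma, we obtain
$$E_*\{\|Y\|^{-\nu}\|(I-\Pi)\Delta\|^2\}=0 .$$
By mutual absolute continuity, $\Delta=\Pi\Delta$ almost surely under every law in $\mathcal P$.

Since $X_0$ is independent of $\Pi$,
$$E\|\Delta-X_0\|^2\ge E\|(I-\Pi)X_0\|^2=p-\nu .$$
For $B=I$, (A.2) now gives $\mathrm{tr}\,M\ge\mathrm{tr}\,\Sigma_0+w(p-\nu)$. As $\mathrm{tr}(\Sigma_{HT}-\Sigma_0)=wp$, this is the stated bound. ∎
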